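# RANDOMIZATION SAVES AT MOST A LOG LOG FACTOR FOR FIXED-TARGET EQUIVALENCE QUERIES UNDER A KNOWN ORDER MIXTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An order mixture answers an equivalence query with the first disagreement in a freshly drawn, hidden order of the domain. We compare deterministic and randomized learners on each individual instance. The domain and label set are finite, the target is fixed, the mixture is known, and computation is unrestricted.

Let $R$ be the optimal expected number of queries of a randomized proper learner. We prove that a deterministic proper learner, allowed to query eliminated concepts, needs only $O(R(1+\log\log s/\log R))$ expected queries, where $s=\min\{|\mathcal H|,|\mathcal X||\mathcal Y|\}$. For Boolean functions of $n$ variables the overhead is $O(\log n)$, and it is constant when $R\ge n^{\Omega(1)}$.

Properness can cost far more than determinism. Every randomized improper learner with cost $r$ has a deterministic proper simulation with cost $2^{O(r)}$, independently of all sizes. This exponential is necessary even for randomized proper learners. Finally, if every query must lie in the version space, randomization can give an exponential saving in expected cost.

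## 1 INTRODUCTION

A program that is tested until its first failure receives a counterexample determined by the order of the tests. Braverman et al. (2026) formalized such feedback in Angluin's equivalence-query model (Angluin, 1988). Their *order-induced* generators belong to a larger family of *symmetric* generators. Against any symmetric generator, a randomized proper learner identifies a finite class of Littlestone dimension $d$ in $O(d)$ expected queries. They asked whether randomization can be removed, in particular for order-induced generators.

Anonymous (2026) gave two negative answers on the class of $n$ singletons, where three randomized queries suffice in expectation. A symmetric generator can force $(1+o(1))\log_2 n$ deterministic queries with a fixed target. An order mixture can force $\Theta(\sqrt n)$ if the target may be reselected. That paper leaves open the case of an order mixture with a fixed target, and asks for a bound in terms of $d$.

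**The choice of benchmark.** A dimension bound would not tell us whether randomization helps. An informative generator can make a class of huge dimension learnable in a few queries, and coins might be needed to exploit it. We therefore compare with the best randomized learner *for the given class and the given mixture*.

### 1.1 An instance-wise phase diagram and our contributions

Write $D$ and $R$ for the optimal deterministic and randomized proper costs. The superscript "imp" permits improper queries. The subscript "cons" requires queries from the version space.

Table 1: Gaps on a single instance with a known generator. The last two columns follow from Anonymous (2026, Theorems 4.3 and 3.1) and Braverman et al. (2026).

| Comparison | Order mixture, fixed target (this paper) | Symmetric generator, fixed target | Order mixture, reselected target |
|---|---|---|---|
| $D$ versus $R$ | Factor $O(1+\log\log s/\log R)$ | Factor $\Omega(\log s)$ occurs | Factor $\Omega(\sqrt s)$ occurs |
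| $D$ versus $R^{\rm imp}$ | At most exponential, and this is attained | Unbounded | Unbounded |
| $D_{\rm cons}$ versus $R_{\rm cons}$ | An exponential gap occurs | Unbounded | Unbounded |

**Randomization is almost unnecessary (Section 3).** Our main theorem derandomizes every learner with doubly logarithmic overhead. The central step uses $O(R)$ deterministic queries. With constant probability, it either finds the target or finds a query whose answer is noticeably random. That query then supplies the coins.

**A tight exponential law for properness (Section 4).** Randomization and improperness can be removed together at cost $2^{O(R^{\rm imp})}$. Removing improperness alone can already require an exponential cost. Thus properness, which costs only a constant factor in the dimension bound of Braverman et al., can be very expensive on individual instances.

**Consistency makes coins valuable (Section 5).** Our simulation repeats rejected queries. No comparable simulation exists for version-consistent learners.

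We do not know whether the doubly logarithmic factor is needed, and we make no claim about running time. The main text gives statements and proof ideas. Appendices A–D contain complete proofs.

## 2 MODEL AND CONVENTIONS

### 2.1 Queries and order mixtures

Let $\mathcal X,\mathcal Y$ be finite and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have at least two members. An *order mixture* is a distribution $\mu$ on total orders of $\mathcal X$. The learner knows $\mathcal H$ and $\mu$. A target $c\in\mathcal H$ is chosen once.

For an order $\pi$ and functions $f\ne g$, put $a_\pi(f,g)=(x,g(x))$, where $x$ is their $\pi$-first disagreement. Put $a_\pi(g,g)=\mathsf{yes}$. On each round the learner asks some $f$ and receives $a_\pi(f,c)$ for an independent $\pi\sim\mu$. It does not see $\pi$. We write $G(\cdot\mid f,c)$ for the law of the answer. The run ends at $\mathsf{yes}$, and the accepted query is counted.

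A query is *proper* if it belongs to $\mathcal H$. It is *version-consistent* if it also agrees with all labeled points returned so far.

### 2.2 Values and seeds

The cost of a learner is its largest expected query count over targets. Each of $D,R,D^{\rm imp},R^{\rm imp},D_{\rm cons},R_{\rm cons}$ is the infimum of this cost over the corresponding learners. Throughout, $s=\min\{|\mathcal H|,|\mathcal X||\mathcal Y|\}$ and $\log t=\max\{1,\log_2t\}$. Implied constants are absolute.

Suppose a randomized value equals $r$, and let $T=\lceil20r\rceil$. Take a learner of cost at most $2r$. By Markov's inequality,

$$\Pr[\text{acceptance within }T\text{ rounds}]\ge 9/10\qquad\text{for every }c\in\mathcal H. \tag{1}$$

Its first $T$ rounds form a distribution on finitely many deterministic strategies, which we call *seeds*. We define each seed on all answer sequences, including impossible ones, using queries of the permitted kind. After $\mathsf{yes}$, a seed repeats its last query.

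### 2.3 Prefixes and sampling

An order $\pi$ identifies each function with the word of its labels. Let $\lambda_\pi(f,g)$ be the length of the longest common prefix of $f$ and $g$.

**Lemma 2.1 (Prefix calculus).** *Fix $\pi$.*

1. *If $y\ne f(x)$, then $\{g:a_\pi(f,g)=(x,y)\}$ is a nonempty interval of $\mathcal Y^{\mathcal X}$ in lexicographic order.*
2. *If $\lambda_\pi(h,c)\ge\lambda_\pi(f,c)$, then $\pi,f,h$ and $a_\pi(h,c)$ determine $a_\pi(f,c)$.*
3. *If $\lambda_\pi(f,h)\ge\lambda_\pi(f,c)$, then $a_\pi(f,c)\in\{a_\pi(h,c),a_\pi(f,h)\}$.*

For a distribution $p$ on a finite set $U$, write $p[g]$ for the mean of $g$. Write $\hat p[g]$ for its average over $n$ independent draws from $p$.

**Lemma 2.2 (Intervals and chains).**

1. *If $U$ is linearly ordered, the largest $p$-mass of an interval containing no draw has expectation at most $\sqrt{2/(n+2)}$.*
2. *If $\mathcal E$ is a chain of subsets of $U$ and $w:U\to[0,W]$, then*
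$$\mathbb E\max_{E\in\mathcal E}\Big(\tfrac14p[w\mathbf 1_E]-\hat p[w\mathbf 1_E]\Big)_+\le \frac{6W}{n}.$$

We apply these bounds to each order separately and then average over orders. This yields one sample that serves all targets. The device is borrowed from work on elections by Charikar et al. (2025).

## 3 RANDOMIZATION IS ALMOST UNNECESSARY

**Theorem 3.1 (Instance-wise derandomization).** *For every class on finite $\mathcal X,\mathcal Y$ and every known order mixture, with a fixed target and queries that may leave the version space,*

$$R\le D\le O\!\left(R\Big(1+\frac{\log\log s}{\log R}\Big)\right).$$

*The same inequalities hold with $D^{\rm imp},R^{\rm imp}$ in place of $D,R$.*

For $\mathcal X=\{0,1\}^n$ and binary labels, this gives $D=O(R\log n)$ for every class. If $R\ge n^\alpha$ with $0<\alpha\le1$, it gives $D=O(R/\alpha)$. On the same domain, a symmetric generator can have $R\le3$ and $D=\Omega(n)$.

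### 3.1 Learning the target or finding noise

Extracting coins from answers requires a query with a random answer. Which queries have this property depends on the unknown target, and such queries may be rare. The following lemma finds one.

**Lemma 3.2 (Probing).** *Given seeds satisfying (1), there is a deterministic procedure that asks at most $257T$ queries, all taken from those seeds, with the following property. For every target, each complete transcript without acceptance has probability at most $0.99$.*

*Proof idea.* If one rejecting transcript is almost certain, then almost every order explains all its answers at once. A constant number of real queries therefore lets us predict the next answer for most seeds. We advance all seeds in parallel until half of them have predicted rejecting runs of length $T$. By (1), these predictions must fail at rate $\Omega(1/T)$. One sample of $O(T)$ predictions exposes that rate for every target, contradicting the near certainty of the transcript.

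### 3.2 From noise to a seed

**Lemma 3.3 (Few seeds).** *Given (1), there is a list of $N\ge2$ seeds, with $\log N=O(\log T+\log\log s)$, whose average acceptance probability is at least $1/2$ for every target.*

*Proof idea.* Run many seeds on the same orders. By Lemma 2.1(2), one answer per round determines all the others. This bounds the VC dimension of the possible sets of successful seeds.

**Lemma 3.4 (Extraction, after von Neumann and Elias).** *Let $0<\theta\le1/3$ and $N\ge2$. There is a fixed map from sequences of $O(\theta^{-1}(1+\ln N/\ln(1/\theta)))$ answers to $[N]$ with the following property. If the answers are independent draws from a law with no atom larger than $1-\theta$, each index has probability at least $1/(4N)$.*

The learner of Theorem 3.1 runs the probing procedure twice and takes the first query on which the answers differ. It repeats that query to select a seed from the list, and runs the seed. Appendix B shows that this trial succeeds with constant probability.

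## 4 PROPERNESS: A TIGHT EXPONENTIAL LAW

**Theorem 4.1 (A size-independent simulation).** *For every class on finite $\mathcal X,\mathcal Y$ and every known order mixture, with a fixed target and queries that may leave the version space,*

$$D\le 2^{O(R^{\rm imp})}.$$

Since $R^{\rm imp}\le d+1$ (Littlestone, 1988), this also answers problem O-F of Anonymous (2026) affirmatively: there is a dimension-only bound, which is constant on singletons. We do not optimize its dependence on $d$.

The proof uses the following lemma. Suppose each element $\xi$ of a finite set $\Xi$ carries a query $f_\xi$, and put

$$B_\pi(\xi,c)=\{h\in\mathcal H:\lambda_\pi(f_\xi,h)\ge\lambda_\pi(f_\xi,c)\}.$$

For fixed $\pi$ and $\xi$, these sets form a chain as $c$ varies.

**Lemma 4.2 (Lotteries with a common envelope).** *Let $\tau_c$, $c\in\mathcal H$, be distributions on $\Xi$ with $\tau_c\le W\tau_{c'}$ pointwise for all $c,c'$. There are distributions $p$ and $k_\xi$ on $\mathcal H$, with $0<k_\xi\le Wp$ pointwise, such that*

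$$\mathbb E_{\xi\sim\tau_c,\ \pi\sim\mu}\ \ln\frac1{k_\xi(B_\pi(\xi,c))}\le2\qquad\text{for every }c\in\mathcal H.$$

*Proof idea for Theorem 4.1.* Maintain weights on the possible histories of the improper learner. By Lemma 2.1(3), a concept in $B_\pi(\xi,c)$ reproduces the next answer either as a real query or as an imagined target. Lemma 4.2 makes the loss a constant factor per round. The envelope $p$ lets one deterministic batch of queries serve all histories.

**Theorem 4.3 (The exponential is necessary).** *For every $m\ge2$ there are a finite binary class and a known order mixture for which, with a fixed target,*

$$D^{\rm imp}\le12m\qquad\text{and}\qquad R\ge2^{m-3}.$$

*Consequently the supremum of $D$ over instances with $R^{\rm imp}\le r$ is $2^{\Theta(r)}$ as $r\to\infty$.*

*Proof idea.* The target contains an $m$-bit password. A proper query with the wrong password receives a uniformly random point. An improper query can stop the scan at a marker and obtain a linear equation for the password.

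## 5 THE VERSION-CONSISTENT PROTOCOL

**Theorem 5.1 (Consistent learners need randomization).** *For every even $m\ge2$ there are a finite binary class with $\log\log|\mathcal H|=O(m)$ and a known order mixture for which, with a fixed target,*

$$R_{\rm cons}=O(m)\qquad\text{and}\qquad D_{\rm cons}\ge 2^{m/2}/24.$$

*Proof idea.* Add helper concepts that imitate the improper queries of Theorem 4.3, and trap answers that eliminate all helpers. A random helper meets a trap with probability $O(2^{-m})$. Every fixed first query meets one with probability $\Omega(2^{-m/2})$ for suitable targets.

Theorem 3.1 gives $D=O(m^2)$ on this instance, so the gap is caused by consistency. The lower bound comes from a rare, expensive event. It concerns expected cost, and does not assert a gap at constant success probability.

## 6 RELATED WORK

The closest work is Anonymous (2026). Besides the separations above, it proves $D\le\lceil2\log_2|\mathcal H|\rceil+2$ for known symmetric generators and $D\le d+1$ for one known order. For random counterexamples, deterministic bounds in terms of $\log|\mathcal H|$ are due to Angluin and Dohrn (2017) and Bhatia (2021), and in terms of $d$ to Chase et al. (2023). These are bounds in class parameters, whereas ours are relative to the optimum of each instance. Hanneke et al. (2021) and Chase and Mehalel (2026) study properness under adversarial examples. Li (2026) separates deterministic from randomized learning in a different oracle model.

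Several tools are inherited. Haussler et al. (1991) derandomize PAC learners by extracting coins from examples. Lemma 3.4 is the extractor of von Neumann (1951) and Elias (1972). Subsampling seeds is the method of Newman (1991). Lemma 4.2 adapts the minimax argument for stable lotteries of Cheng et al. (2019) and Jiang et al. (2020). Lemma 2.1 is elementary and is related to the lexicographic projection of Anonymous (2026). Our contributions are the probing lemma, the two simulations, and the two separations.

## 7 CONCLUSION

Against a known order mixture with a fixed target, a learner that may query eliminated concepts gains at most a doubly logarithmic factor from coins. It can gain exponentially from improper queries, and no more. Two questions remain open.

**O-1.** Is $D=O(R)$ on every such instance, or at least $D\le\mathrm{poly}(R)$?

**O-2.** Is $D_{\rm cons}\le2^{O(R_{\rm cons})}$ on every such instance?

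## A PROOFS FOR SECTION 2

We use the following Chernoff bound throughout. A sum $S$ of independent $[0,1]$-valued variables satisfies $\Pr[S\le\mathbb ES/2]\le e^{-\mathbb ES/8}$.

*Proof of Lemma 2.1.* (1) The set consists of all words that agree with $f$ before $x$ and have letter $y$ at $x$. Words with a given prefix form an interval.

(2) The answer to $h$ reveals either $c$ itself or its first $\lambda_\pi(h,c)+1$ letters. In the latter case, $f$ departs from $c$ within those letters.

(3) If $f=c$, then $h=f$ and all three answers are $\mathsf{yes}$. Otherwise let $a_\pi(f,c)=(x,y)$. All three functions agree before $x$. If $h(x)\ne y$, then $a_\pi(h,c)=(x,y)$. If $h(x)=y$, then $a_\pi(f,h)=(x,y)$. □

*Proof of Lemma 2.2.* (1) Call the largest mass $\Gamma$. Take two further draws and sort all $n+2$ draws, breaking ties at random. If the two new draws fall in one interval missed by the old ones, they are adjacent. Hence $\mathbb E\Gamma^2\le2/(n+2)$, and Jensen's inequality finishes the proof.

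(2) Scale so that $W=1$. Put $S(E)=n\hat p[w\mathbf 1_E]$ and $M(E)=\mathbb ES(E)$. For $j\ge0$, let $E_j$ be the smallest member of the chain with $M(E_j)\ge2^j$, when one exists. If $2^j\le M(E)<2^{j+1}$, then $E\supseteq E_j$, so

$$M(E)/4-S(E)\le2^{j-1}\,\mathbf 1\{S(E_j)<2^{j-1}\}.$$

Sets with $M(E)<1$ contribute at most $1/4$. By the Chernoff bound,

$$\mathbb E\max_E\big(M(E)/4-S(E)\big)_+\le\tfrac14+\sum_{j\ge0}2^{j-1}e^{-2^j/8}<6.$$

Divide by $n$. □

## B PROOFS FOR SECTION 3

### B.1 Proof of the probing lemma

**Bookkeeping.** For each order $\pi$, a real query $h$ with answer $(x,y)$ defines a word: the labels of $h$ before $x$, followed by $y$. Let $u_\pi$ be the longest such word so far. Say that $\pi$ *decides* $f$ if $u_\pi$ is not a prefix of $f$. Its *prediction* for $f$ is then the first point where $f$ departs from $u_\pi$, labeled according to $u_\pi$.

Each seed carries a *script* of predicted answers, initially empty. The seed is *active* while its script has fewer than $T$ entries, and *complete* afterwards. The *pending query* of an active seed is the query it would ask after its script. All ties and choices below are resolved by fixed rules that do not depend on the target.

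**Stage 1.** Repeat the following at most $4T$ times, as long as the active seeds have total probability greater than $1/2$.

Let $p$ be the law of the pending query of a seed conditioned to be active. Choose $h_1,\dots,h_{48}$ in its support such that

$$\Pr_{f\sim p,\ \pi\sim\mu}\Big[\lambda_\pi(f,c)>\max_i\lambda_\pi(h_i,c)\Big]\le\tfrac15\qquad\text{for every }c. \tag{2}$$

Ask these queries. Then consider each active seed whose pending query is decided by orders of total measure at least $1/2$. Append to its script the prediction of largest measure.

A choice satisfying (2) exists. For fixed $\pi$ and $c$, the functions $f$ in that event form a lexicographic interval containing no $h_i$. For independent $h_i\sim p$, Lemma 2.2(1) bounds the expected largest mass of such an interval by $\sqrt{2/50}=1/5$. Average over $\pi$ and fix the sample.

**Stage 2.** Stop if the complete seeds have probability less than $1/2$. Otherwise draw a seed conditioned to be complete, and a uniform $t\in[T]$. Let $q$ be the law of the resulting pair $(f,z)$: the seed's $t$th query along its script, and the $t$th scripted answer. Define

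$$e_c(f,z)=\mu\{\pi:a_\pi(f,c)\ne z\}.$$

Choose $n=65T$ pairs $(f_i,z_i)$ in the support of $q$ such that

$$\sum_{i=1}^n e_c(f_i,z_i)\ge\frac n4\,q[e_c]-12\qquad\text{for every }c, \tag{3}$$

and ask $f_1,\dots,f_n$.

A choice satisfying (3) exists. Fix $\pi$. Every scripted answer $z=(x,y)$ to $f$ has $y\ne f(x)$. By Lemma 2.1(1), $a_\pi(f,c)\ne z$ holds exactly when $c$ lies below or above an interval determined by $(f,z)$. As $c$ varies, the sets of pairs for which it lies below form a chain. So do the sets of pairs for which it lies above. Apply Lemma 2.2(2) with $w=1$ to both chains, add, average over $\pi$, and fix the sample.

The two stages ask at most $192T+65T=257T$ queries.

**Analysis.** Fix $c$, and suppose some complete transcript without acceptance has probability greater than $0.99$. For its $j$th query, let $\varepsilon_j$ be the probability of receiving an answer different from the recorded one. The transcript has probability $\prod_j(1-\varepsilon_j)$, so

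$$\sum_j\varepsilon_j\le-\ln0.99<0.02. \tag{4}$$

Let $\Omega$ be the set of orders that give the recorded answer to every query of the transcript. Then $\mu(\Omega)>0.98$.

For $\pi\in\Omega$, the word $u_\pi$ is at all times a prefix of $c$. Hence any prediction of $\pi$ for $f$ equals $a_\pi(f,c)$. Moreover, $\pi$ decides $f$ once some real query $h$ has $\lambda_\pi(h,c)\ge\lambda_\pi(f,c)$.

In each iteration of Stage 1, (2) shows that a random pair $(f,\pi)$ is undecided with probability at most $0.22$. By Markov's inequality, more than half of the active mass advances. The mean script length therefore grows by more than $1/4$ per iteration. It cannot exceed $T$, so Stage 1 ends with complete mass at least $1/2$.

Now run a complete seed against $c$ with real answers. By a union bound, it follows its script with probability at least one minus the sum of $e_c$ over its $T$ scripted pairs. In that case it is never accepted. Thus (1) gives

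$$\tfrac1{10}\ge\tfrac12\big(1-T\,q[e_c]\big),$$

so $q[e_c]\ge4/(5T)$. By (3),

$$\sum_i e_c(f_i,z_i)\ge13-12=1. \tag{5}$$

Finally, consider the moment when $z_i$ was appended as the prediction for $f_i$. The orders deciding $f_i$ had measure at least $1/2$, and all but $0.02$ of this measure lay in $\Omega$. Every deciding order in $\Omega$ predicted $a_\pi(f_i,c)$, which is the answer recorded for $f_i$ in Stage 2. Hence $z_i$ is that recorded answer. The terms in (5) are therefore distinct terms of the sum in (4), a contradiction. □

### B.2 Seeds and extraction

*Proof of Lemma 3.3.* Fix orders $\pi_1,\dots,\pi_T$. Let $S_c$ be the set of seeds accepted against $c$ when round $t$ uses $\pi_t$. Let $v$ be the VC dimension of $\{S_c:c\in\mathcal H\}$. Clearly $v\le\log_2|\mathcal H|$.

Run any $\ell\ge1$ seeds on these orders. In each round, name a seed whose query has the longest common prefix with $c$, and give its answer. By Lemma 2.1(2), this description determines all $\ell$ runs. There are consequently at most $(\ell(|\mathcal X||\mathcal Y|+1))^T$ acceptance patterns. If $v\ge1$, taking a shattered set gives $2^v\le(v(|\mathcal X||\mathcal Y|+1))^T$. The two bounds together yield $v\le v_0$ for some $v_0=O(T\log(Ts))$ that does not depend on the orders.

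For $N\ge2$ independent draws and a family of VC dimension at most $v_0$, the expected largest difference between empirical and true probabilities is $O(\sqrt{v_0\ln N/N})$ (Vapnik and Chervonenkis, 1971). This is at most $2/5$ for some $N=O(v_0^2)$. Average over the orders and fix the sampled seeds. By (1), their average acceptance probability is at least $9/10-2/5=1/2$ for every target. □

*Proof of Lemma 3.4.* Put $k=\lceil\ln N/\ln(1/\theta)\rceil$ and take $n=\lceil16k/\theta\rceil$ answers. List the $M$ distinct rearrangements of the observed sequence lexicographically. Output the rank of the observed sequence modulo $N$. Conditional on the multiset of answers, the rank is uniform. If $M\ge N$, every residue therefore has conditional probability at least $1/(2N)$.

Some set of answers has probability in $[\theta,1-\theta]$. Indeed, take an atom of mass at least $\theta$ if there is one, and otherwise collect atoms until their mass first reaches $\theta$. Let $Z$ count the answers in this set. Both $Z$ and $n-Z$ have mean at least $16k$. With probability at least $1-2e^{-2}>1/2$, both are at least $k$, and then

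$$M\ge\binom nZ\ge\binom nk\ge(n/k)^k\ge\theta^{-k}\ge N.\qquad\square$$

### B.3 Proof of Theorem 3.1

Take $T=\lceil20R\rceil$, seeds satisfying (1), the list from Lemma 3.3, and $\theta=10^{-6}/T$. Call a query *noisy* if its answer law against $c$ has no atom larger than $1-\theta$. One trial consists of three steps.

1. Run the probing procedure twice from scratch. End the trial if the transcripts coincide. Otherwise let $h$ be the first query answered differently.
2. Repeat $h$ and apply Lemma 3.4 to obtain an index.
3. Run the seed with that index for $T$ rounds.

By Lemma 3.2, Step 1 produces acceptance or a difference with probability at least $0.01$. Two independent answers to a query that is not noisy differ with probability at most $2\theta$. So the first difference occurs at such a query with probability at most $514T\theta<0.005$. Step 1 therefore produces acceptance or a noisy $h$ with probability at least $1/200$.

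Given a noisy $h$, every index has probability at least $1/(4N)$. Step 3 uses fresh orders, so it succeeds with probability at least $1/8$. Each trial thus succeeds with probability at least $1/1600$. Its length is always at most

$$O\big(T(1+\log N/\log T)\big)=O\big(R(1+\log\log s/\log R)\big).$$

Repeating trials until acceptance proves the bound. All queries come from the original seeds, so the argument applies equally to proper and improper learners. □

## C PROOFS FOR SECTION 4

### C.1 Proof of Lemma 4.2

Let $u$ be uniform on $\mathcal H$. The tuples $(p,(k_\xi))$ of distributions with $u/2\le k_\xi\le Wp$ form a compact convex set. On this set, the expectation in the lemma is continuous and convex for each $c$. We use the minimax theorem for continuous convex–concave functions on compact convex sets (Sion, 1958). It suffices to bound the average of the expectation under an arbitrary prior $\rho$ on $c$, using a tuple that may depend on $\rho$.

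Draw $c\sim\rho$ and $\xi\sim\tau_c$, and let $\rho_\xi$ be the posterior of $c$. Set $\rho_\xi=\rho$ if $\xi$ has probability zero. The hypothesis gives $\rho_\xi\le W\rho$ and $W\ge1$. Hence $p=(\rho+u)/2$ and $k_\xi=(\rho_\xi+u)/2$ are feasible.

Fix $\xi$ and $\pi$. The sets $B_\pi(\xi,c)$ are nested, and $c\in B_\pi(\xi,c)$. All $c$ with $\rho_\xi(B_\pi(\xi,c))\le t$ thus lie in a single set of $\rho_\xi$-mass at most $t$. It follows that

$$\mathbb E_{c\sim\rho_\xi}\ln\frac1{\rho_\xi(B_\pi(\xi,c))}\le\int_0^\infty e^{-y}\,dy=1.$$

Since $k_\xi\ge\rho_\xi/2$, the required average is at most $1+\ln2<2$. □

### C.2 Proof of Theorem 4.1

Take $T=\lceil20R^{\rm imp}\rceil$ and improper seeds satisfying (1). Put

$$\eta=e^{-10T},\qquad W=\eta^{-2},\qquad n=\lceil1080\,\eta^{-3}\rceil.$$

A *state* $\xi$ at time $t$ is a seed together with $t$ answers. For $t<T$, let $f_\xi$ be its next query, and let $\xi z$ be its extension by an answer $z$. Let $v_c(\xi)$ be the probability that the $T$th query is $c$ when the run continues from $\xi$ against $c$. Then

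$$v_c(\xi)=\mathbb E_\pi\,v_c\big(\xi\,a_\pi(f_\xi,c)\big). \tag{6}$$

Define $\varphi_c(\xi)=\exp(-10T(1-v_c(\xi)))\in[\eta,1]$.

The proper learner maintains a distribution $\sigma_t$ on time-$t$ states, starting with the law of the seed. Put $Z_t(c)=\sigma_t[\varphi_c]\ge\eta$. Jensen's inequality and (1) give $Z_0(c)\ge e^{-T}$. For the analysis, we let a trial continue even after a real query is accepted.

**One step.** Apply Lemma 4.2 to $\tau_c=\sigma_t\varphi_c/Z_t(c)$. Its hypothesis holds because $\varphi_c$ and $Z_t(c)$ lie in $[\eta,1]$. Put $w_\xi=k_\xi/p\le W$. Writing $B$ for $B_\pi(\xi,c)$, choose $h_1,\dots,h_n\in\mathcal H$ whose empirical distribution satisfies

$$\mathbb E_{\xi\sim\sigma_t}\hat p[w_\xi]\le3,\qquad
\mathbb E_{\xi\sim\sigma_t,\,\pi}\max_c\Big(\tfrac14k_\xi(B)-\hat p[w_\xi\mathbf 1_B]\Big)_+\le\frac{18W}n\le\frac\eta{60}. \tag{7}$$

Such a batch exists. For independent draws from $p$, the two left sides have means $1$ and at most $6W/n$, the latter by Lemma 2.2(2). Each condition therefore fails with probability at most $1/3$. The choice does not depend on the actual target.

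Ask the $h_i$, receive answers $z_i$, and set

$$\sigma'(\xi z)=\frac{\sigma_t(\xi)}{6n}\sum_{i=1}^n w_\xi(h_i)\Big(\mathbf 1\{z_i=z\}+G(z\mid f_\xi,h_i)\Big).$$

By (7), $\sigma'$ has mass at most $1$. Obtain $\sigma_{t+1}$ by placing the missing mass on a fixed state.

**Loss in one step.** Fix the target $c$ and condition on the past. By Lemma 2.1(3),

$$\Pr[z_i=z]+G(z\mid f_\xi,h_i)\ge\mu\{\pi:a_\pi(f_\xi,c)=z,\ h_i\in B_\pi(\xi,c)\}.$$

Write $\xi'=\xi\,a_\pi(f_\xi,c)$. Using (7) and $\varphi_c\le1$,

$$\mathbb EZ_{t+1}(c)\ge\frac16\,\mathbb E_{\xi\sim\sigma_t,\pi}\big[\hat p[w_\xi\mathbf 1_B]\,\varphi_c(\xi')\big]
\ge\frac16\Big(\frac14\,\mathbb E_{\xi\sim\sigma_t,\pi}\big[k_\xi(B)\varphi_c(\xi')\big]-\frac\eta{60}\Big).$$

Change measure from $\sigma_t$ to $\tau_c$. Jensen's inequality, Lemma 4.2 and (6) give

$$\mathbb E_{\xi\sim\sigma_t,\pi}\big[k_\xi(B)\varphi_c(\xi')\big]
=Z_t(c)\,\mathbb E_{\xi\sim\tau_c,\pi}\big[k_\xi(B)\,e^{10T(v_c(\xi')-v_c(\xi))}\big]\ge e^{-2}Z_t(c).$$

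Since $\eta\le Z_t(c)$ and $\frac16\big(\frac1{4e^2}-\frac1{60}\big)>e^{-6}$, we obtain $\mathbb EZ_{t+1}(c)\ge e^{-6}Z_t(c)$. Iterating gives $\mathbb EZ_T(c)\ge e^{-7T}$.

**End of a trial.** For $g\in\mathcal H$, let $m_g$ be the $\sigma_T$-mass of states whose $T$th query is $g$. Ask every $g$ with $m_g\ge\eta$. There are at most $1/\eta$ of these.

At time $T$, the function $v_c$ is the indicator that the last query is $c$. Hence $Z_T(c)\le m_c+\eta$, and $\mathbb Em_c\ge e^{-7T}-\eta\ge2\eta$. Since $m_c\le1$, we have $m_c\ge\eta$ with probability at least $\eta$. Repeating trials costs at most $(Tn+1/\eta)/\eta=2^{O(T)}$ expected queries. □

### C.3 Proof of Theorem 4.3

**Construction.** Let $V=\mathbb F_2^m$ and $K=2^m$. A concept is a pair $c=(w,\beta)$ with $w\in V\setminus\{0\}$ and $\beta\in\mathbb F_2^{K^2}$. The domain has three kinds of points.

- *Block points* $(b,u)\in[K^2]\times V$ have label $\beta_b+\langle w,u\rangle$.
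- *Markers*, one for each $v\in V\setminus\{0\}$, have label $0$.
- *Names*, one for each concept, have label $1$ only under their own concept.

To draw an order, choose a uniform block $b$ and a uniform ordering $u_1,\dots,u_K$ of $V$. List

$$(b,u_1),\ (b,u_2),\ \text{the marker of }u_1+u_2,\ (b,u_3),\dots,(b,u_K).$$

Then list all names in uniformly random order, and finally the remaining points in a fixed order.

**Improper upper bound.** Repeatedly ask the indicator function of the markers. A marker is returned exactly when $c$ labels the first two points $0$. The zeros of $c$ in each block form a coset of $w^\perp$. So this event has probability $\frac12\cdot\frac{K/2-1}{K-1}\ge\frac16$, and the returned $v$ is then uniform on $w^\perp\setminus\{0\}$.

Until the returned vectors span $w^\perp$, each query enlarges their span with probability at least $1/12$. Thus $w$ is known after at most $12(m-1)$ expected queries.

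For $\alpha\in\mathbb F_2$, let $f_\alpha$ equal $\alpha+\langle w,u\rangle$ on block points and $0$ elsewhere. This query receives the name of $c$ whenever $\beta_b=\alpha$. For one of the two values of $\alpha$, that has probability at least $1/2$. Alternating $f_0$ and $f_1$ finds the name within four expected queries, and one more query is accepted. The total is at most $12m$.

**Proper lower bound.** Draw $c$ uniformly. By averaging, it suffices to consider deterministic learners.

Suppose a query $h=(w',\beta')$ has $w'\ne w$. The returned point is $(b,u)$, where $u$ is uniform on the affine hyperplane

$$\langle w+w',u\rangle=1+\beta_b+\beta'_b.$$

Its label is $1-h(b,u)$. Suppose also that no earlier query used $w$ and that $b$ is a new block. Then $\beta_b$ is uniform given $w$ and the past, so $u$ is uniform on $V$.

Compare this with an ideal experiment that answers every query $h$ by a uniform block point, labeled opposite to $h$. Condition on $w$. Every transcript with no repeated block and no query using $w$ has the same probability in the two experiments.

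In the ideal experiment the transcript is independent of $w$. During its first $K/4$ rounds, a block repeats with probability at most $1/32$. Some query uses $w$ with probability at most $(K/4)/(K-1)\le1/3$. So with probability at least $1/2$ the real run has no acceptance in $K/4$ rounds. Its expected cost is at least $K/8$. □

## D PROOF FOR SECTION 5

**Construction.** Keep $K=2^m$, and put $N=\sqrt K$ and $L=360m$.

A *core concept* is a triple $(w,\beta,i)$ with $i\in[N]$. It labels block points and markers as in Appendix C.3, and has its own name. Call the set of all these points $\mathcal X_0$. Add *traps* $t_1,\dots,t_N$, of which this concept labels only $t_i$ by $1$.

The improper learner of Appendix C.3 uses at most $2K$ different queries before it finds a name. Let $\mathcal F$ consist of all functions on $\mathcal X_0$ that differ from one of them in at most $L$ points.

A *helper* is a triple $(f,j,\ell)\in\mathcal F\times[N]\times[L]$, and $j$ is its *index*. It equals $f$ on $\mathcal X_0$ and is $0$ on all traps. Each helper has a private *tag*, a new point that it alone labels $1$. The class consists of all core concepts and helpers. It has size $2^{O(mK^2)}$, so $\log\log|\mathcal H|=O(m)$.

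An order begins with one of three equally likely openings:

1. all tags, in uniformly random order;
2. for a uniform $J\in[N]$, the tags of all helpers with index other than $J$, followed by $t_J$;
3. the empty list.

It continues with a block, a marker and the names as in Appendix C.3, and then with all remaining points.

**Deterministic lower bound.** If the first query is a helper of index $j$, fix $i=j$. If it is a core concept with third coordinate $i'$, fix any $i\ne i'$. Draw $(w,\beta)$ uniformly and use the target $(w,\beta,i)$.

With probability $1/(3N)$, independently of $(w,\beta)$, the first order uses opening 2 with $J=i$. The answer is then $(t_i,1)$. The version space now consists exactly of the core concepts with third coordinate $i$. They agree on all tags and traps, so the rest of the run is the problem of Appendix C.3. The expected cost is at least $\frac1{3N}\cdot\frac K8=2^{m/2}/24$.

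**Randomized upper bound.** The learner follows two overriding rules. Once a tag is returned with label $1$, it asks the corresponding helper. If the plan below ever fails to prescribe a surviving concept, it asks an arbitrary surviving one.

Against a helper target, every incorrect query returns the target's tag with probability at least $1/6$, through opening 1. The expected cost is at most $7$. It remains to treat a core target $c=(w,\beta,i)$. The learner asks $c$ as soon as its name is returned.

*First phase.* For at most $L$ rounds, follow the improper learner of Appendix C.3, choosing $\alpha$ uniformly in its second part. In round $\ell$, correct the desired query on all previously returned points of $\mathcal X_0$, obtaining $f\in\mathcal F$. Ask the helper $(f,j,\ell)$ with a fresh uniform $j$. End the phase early if a trap is returned.

These helpers are version-consistent, because all previously returned tags belong to earlier rounds. Under opening 3, the corrections do not affect an answer that gives a new marker or the name of $c$. Each round therefore enlarges the span, or later finds the name, with probability at least $1/36$. Only $m$ such successes are needed. By the Chernoff bound, the phase exhausts its $L$ rounds without finding the name with probability at most $e^{-10m/8}\le1/K$.

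Each helper asked disagrees with $c$ on the name of $c$. A trap can therefore be returned only through opening 2 with $J=i=j$. This has probability $1/(3N^2)\le1/K$ per round. The first phase thus fails with probability at most $(L+1)/K$.

*Second phase.* Core concepts label each block in at most $2K$ ways. Two independent draws from any distribution on them therefore agree on a uniform block with probability at least $1/(2K)$. By the minimax theorem, there is a distribution on the surviving core concepts whose draw agrees with each surviving core concept on a uniform block with at least this probability.

On each round, ask a draw from the current such distribution. Under opening 3, agreement on the block leads either to acceptance or, with probability $1/2$, to the name of $c$. This phase costs at most $12K+1$ expected queries.

The total expected cost is at most

$$L+1+\frac{L+1}K\,(12K+1)=O(m).\qquad\square$$
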